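# Ordering-Free Inference from Locally Dependent Data in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized subsampling gives tests on a mean that do not require knowing which observations depend on one another. Its theory has been confined to a fixed dimension $d$. This paper shows that clipping the inner products in the U-type statistic gives an asymptotically pivotal test under conditions in which $d$ does not appear. Let $\varepsilon$ bound the dependence, roughly the fraction of dependent pairs. For standardized data with symmetric marginals, the test detects a mean whose squared distance from the null is of larger order than $\sqrt d\,\varepsilon$. This rate cannot be improved even when the dependence ordering is known. Without symmetry, and with $q>2$ moments for the inner product, the minimax rate is $\min\{d\varepsilon,\sqrt d\,\varepsilon^{1-1/q}\}$, and the clipped test attains the second branch. For fixed $d$, the paper gives necessary and sufficient conditions for the original statistics to be asymptotically pivotal.

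**Key words.** Randomized Subsampling Inference; Local Dependence; High-Dimensional Mean; Minimax Testing

**JEL Classification:** C01, C12, C13

## 1. Introduction

Data on many cross-sectional units often record many outcomes per unit. A researcher may believe that each unit depends on few others, without being able to say which ones. Standard errors that use a cluster assignment, a network or a distance are then unavailable.

Song (2016) proposed randomized subsampling inference for this situation. His main result, Theorem 2.1, states that an M-type and a U-type statistic built from random subsamples are asymptotically pivotal under local dependence and eight moments. Leung (2022) replaced local dependence by $\sqrt n$-consistency of the sample mean. Both authors keep the dimension $d$ of the observations fixed.

The dimension matters for the following reason. The U-type statistic averages inner products of pairs of observations. For standardized data, an independent pair has an inner product of order $\sqrt d$, while a dependent pair can have one of order $d$. A few dependent pairs can therefore dominate the statistic. The same gap in magnitude lets us limit their influence without identifying them, by clipping the inner products.

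This paper has three main results.

1. The clipped statistic is asymptotically standard normal in any dimension (Theorem 2.1). With symmetric marginals, uniformly integrable second moments of the normalized inner product suffice.
2. Its local power improves on that of the unclipped statistic by a factor of up to $\sqrt d$ in squared distance (Theorem 2.3).
3. The resulting rates are optimal among all tests, over classes defined by moments of the inner product (Theorem 2.4).

The table gives the squared distance from the null above which detection is possible. It assumes a dependency graph of bounded degree, identity covariance and $\log n\le d\le n$.

| Procedure | Squared distance |
|---|---|
| Unclipped U-type statistic | $d/n$ |
| Clipped statistic, $q$ moments | $\sqrt d\,n^{1/q}/n$ |
| Clipped statistic, sub-Gaussian data | $\sqrt{d\log n}/n$ |
| Clipped statistic, symmetric marginals | $\sqrt d/n$ |
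| Lower bound when the graph is known | $\sqrt d/n$ |

For fixed $d$, Theorem 2.2 characterizes when Song's original statistics are pivotal, with no assumption on the dependence. It contains his theorem once two corrections are made to its U-type part.

**Literature Review:** The sampling design and the use of the conditional distribution given the data are due to Song (2016). Leung (2022) showed that the argument depends on the data essentially through the error of the sample mean. The sufficiency part of Theorem 2.2 extends his result to general subsample sizes. Kojevnikov and Song (2023) proved impossibility results when there is no bound on the long-run variance. Here a bound on the dependence is given, and the question is the best rate.

Inner-product statistics for high-dimensional means go back to Bai and Saranadasa (1996) and Chen and Qin (2010). Ayyala, Park and Roy (2017), Wang and Shao (2020), and Zhang, Chen and Qiu (2025) remove the bias due to dependence by correcting or deleting pairs that are close in time. These methods need the ordering. DellaVigna, Imbens, Kim and Ritzwoller (2025) threshold correlations across many outcomes to find dependent pairs, in order to adjust standard errors. That idea is close to the one used here. We are not aware of earlier ordering-free pivotality results or minimax rates for testing a mean of growing dimension.

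Clipping is a standard device of robust statistics (Huber, 1964; for U-statistics, Minsker and Wei, 2020). The exponent $1-1/q$ is familiar from mean estimation under contamination (Lugosi and Mendelson, 2021). The proofs also use ideas from incomplete U-statistics (Janson, 1984) and the finite-population Hoeffding decomposition (Bloznelis and Götze, 2001).

**Organization of the Paper:** Section 2 defines the statistics and the dependence measure, and then treats validity, local power and optimality. Section 3 concludes. Section 4 contains all proofs.

## 2. Randomized Subsampling Inference on a Mean of Any Dimension

### 2.1. The Basic Set-Up

We observe random vectors $X_1,\dots,X_n\in\mathbf R^d$ with finite second moments. Their joint distribution, the dimension and all tuning parameters may change with $n$. A common shock is accommodated by reading all distributions as conditional on it.

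Let $P_i$ be the law of $X_i$, let $\bar P=n^{-1}\sum_iP_i$, and let $\hat P$ be the empirical measure. Write $\mu_0$ and $\Sigma$ for the mean and covariance matrix of $\bar P$. If the observations have a common mean, it is $\mu_0$. We test
$$H_0:\mu_0=\bar\mu\quad\text{against}\quad H_1:\mu_0\ne\bar\mu,$$
and write $\delta=\mu_0-\bar\mu$ and $y=\|\delta\|^2$.

Let $\mu_0+\xi_1$ and $\mu_0+\xi_2$ be independent draws from $\bar P$. Define
$$W=\langle\xi_1,\xi_2\rangle,\qquad \sigma_q=\|W\|_q=(\mathbf E|W|^q)^{1/q},\qquad \sigma=\sigma_2=(\operatorname{tr}\Sigma^2)^{1/2}.$$
We assume $\sigma>0$. For standardized data, $\sigma=\sqrt d$.

Our moment conditions concern $W$. If $\|\langle u,\xi_1\rangle\|_q\le B\langle u,\Sigma u\rangle^{1/2}$ for all $u$, then conditioning on $\xi_2$ and applying Minkowski's inequality gives $\sigma_q\le B^2\sigma$. For standardized sub-Gaussian vectors, $\sigma_q=O(\sqrt{qd})$ uniformly in $2\le q\le d$.

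### 2.2. The Test Statistics

Let $\pi_1,\dots,\pi_R$ be independent uniform permutations of $\{1,\dots,n\}$, independent of the data. Let $b\ge2$ be the subsample size.

#### 2.2.1. The M-Type and U-Type Statistics

Let $\bar X$ and $\hat\Sigma$ be the mean and covariance matrix of $\hat P$, and put $Y_i=\hat\Sigma^{-1/2}(X_i-\bar\mu)$. Song's statistics are
$$T_M=\frac1{dRb}\Big\|\sum_{r=1}^R\sum_{i=1}^bY_{\pi_r(i)}\Big\|^2-\frac{Rb}n,$$
$$T_U=\frac1{db\sqrt R}\sum_{r=1}^R\sum_{i\ne j\le b}\langle Y_{\pi_r(i)},Y_{\pi_r(j)}\rangle-\frac{\sqrt R(b-1)}n .$$
Their permutation critical values are empirical $1-\alpha$ quantiles of the leading terms, recomputed with $\bar X$ in place of $\bar\mu$ over $L$ fresh sets of permutations.

#### 2.2.2. The Clipped U-Type Statistic

Let $\psi$ be the odd function with
$$\psi(t)=t\ \text{ on }[0,1],\qquad \psi(t)=t-\tfrac12(t-1)^2\ \text{ on }[1,2],\qquad \psi(t)=\tfrac32\ \text{ on }[2,\infty).$$
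For a threshold $\tau>0$, put $\psi_\tau(w)=\tau\psi(w/\tau)$ and
$$a_{ij}=\psi_\tau\big(\langle X_i-\bar\mu,X_j-\bar\mu\rangle\big).$$
Let $\bar a$ and $s^2$ be the averages of $a_{ij}$ and $a_{ij}^2$ over $i\ne j$. With $N=R\binom b2$ the number of sampled pairs, define
$$T=\frac1{s\sqrt N}\sum_{r=1}^R\sum_{i<j\le b}a_{\pi_r(i)\pi_r(j)},\tag{2.1}$$
and set $T=0$ if $s=0$. No covariance matrix is inverted.

The test rejects when $T$ exceeds the normal quantile $z_{1-\alpha}$, or the permutation critical value $c_\alpha$. The latter is the empirical $1-\alpha$ quantile of $T-\sqrt N\bar a/s$ over $L$ fresh sets of permutations.

### 2.3. Ordering-Free Local Dependence Measure

Put $\Delta=\hat P-\bar P$. For a signed measure $\nu$, write $\nu f=\int f\,d\nu$ and $\|\nu\|=\sup_{|f|\le1}|\nu f|$. Define
$$\varepsilon_n=\max\Big\{\frac1n,\ \ \sup_{0<\bar Pf^2<\infty}\frac{\mathbf E(\Delta f)^2}{\bar Pf^2},\ \ \|\mathbf E\Delta^{\otimes3}\|,\ \ \|\mathbf E\Delta^{\otimes4}\|^{1/2}\Big\}.$$
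This coefficient does not change when the observations are relabeled.

To relate it to Song's $\lambda$-coefficient, let $A_1,A_2$ be disjoint index sets. Let $c(A_1,A_2)\in[0,1]$ be the larger of two quantities: the maximal correlation between $X_{A_1}$ and $X_{A_2}$, and the total variation distance between their joint law and the product of their laws. Let $c(A)$ be the minimum of $c(A_1,A_2)$ over splits of $A$ into two nonempty parts. Let $\lambda(k)$ be the average of $c(A)$ over sets of size $k$. This is Song's construction with a stronger measure $c$, since he uses only correlations of polynomials.

**Lemma 2.1.** *There is an absolute constant $C$ such that the following hold.*

*(i) If the observations have a dependency graph of maximum degree $D$, so that sets of observations with no edge between them are independent, then $\varepsilon_n\le C(D+1)/n$.*

*(ii) If the observations are identically distributed, then $\varepsilon_n\le C\{n^{-1}+\lambda(2)+\lambda(3)+\lambda(4)^{1/2}\}$.*

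### 2.4. Asymptotic Theory

#### 2.4.1. Asymptotic Validity

**Assumption 2.1.** The sequence $W^2/\sigma^2$ is uniformly integrable.

**Assumption 2.2.** There is a sequence $\varepsilon\ge\varepsilon_n$ such that
$$R\to\infty,\qquad\frac\tau\sigma\to\infty,\qquad\sqrt N\,\varepsilon\,\frac\tau\sigma\to0,\qquad b\,\varepsilon\,\frac{\tau^2}{\sigma^2}\to0,$$
and, for each large $n$, at least one of the following holds.

(S) $\xi_1$ and $-\xi_1$ have the same law.

(Q) $\tau\ge2\sigma_q\varepsilon^{-1/q}$ for some $q\ge2$, which may depend on $n$.

The main result follows. Let $\mathscr Z_n$ be the $\sigma$-field generated by the data.

**Theorem 2.1.** *Suppose that Assumptions 2.1 and 2.2 hold, with $d$ arbitrary. Then under $H_0$,*
$$\sup_{t\in\mathbf R}\big|P\{T\le t\mid\mathscr Z_n\}-\Phi(t)\big|\to_P0 .$$
*Moreover, for each $\alpha\in(0,1)$, both $P\{T>z_{1-\alpha}\}$ and $P\{T>c_\alpha\}$ tend to $\alpha$ as $n,L\to\infty$.*

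Under (S), a suitable $\tau$ exists whenever $R\to\infty$ and $Rb^2\varepsilon^2\to0$. For a graph of bounded degree this reads $Rb^2/n^2\to0$. That is Song's condition U-(i) for fixed $d$, and it now suffices in every dimension.

Under (Q), with $q>2$ fixed, $\sigma_q=O(\sigma)$ and $b$ bounded, one can take any $R\to\infty$ with $R=o(\varepsilon^{-2+2/q})$.

The scale $\sigma$ need not be known. Among the numbers $|\langle X_i-\bar\mu,X_j-\bar\mu\rangle|$, $i<j$, replace the largest $\lceil\sqrt\varepsilon\binom n2\rceil$ by zero. Let $\hat\sigma$ be the resulting average.

**Corollary 2.1.** *Suppose that Assumption 2.1 holds, and that Assumption 2.2 holds with the same $\varepsilon$ and $\tau=ct_n\sigma$ for every constant $c>0$. Then Theorem 2.1 and Theorem 2.3(i) below remain true when the threshold is the smallest integer power of $2$ that is at least $t_n\hat\sigma$.*

We next consider the original statistics. Put
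$$Z_i=\hat\Sigma^{-1/2}(X_i-\bar X),\qquad\zeta=\hat\Sigma^{-1/2}(\bar X-\mu_0),\qquad v_n^2=\frac{2(b-1)}{bd}.$$

**Theorem 2.2.** *Let $d$ be fixed, let $H_0$ hold, and let $R\to\infty$. Suppose that $\hat\Sigma$ is nonsingular with probability tending to one, and that for every sequence $M_n\to\infty$,*
$$n^{-1}\sum_i\|Z_i\|^21\{\|Z_i\|>M_n\}\to_P0.\tag{2.2}$$

*(i) Let $Rb/n\to0$. The conditional law of $T_M$ given $\mathscr Z_n$ converges in probability to that of $\chi^2_d/d$ if and only if $Rb\|\zeta\|^2\to_P0$.*

*(ii) Let $Rb^2/n^2\to0$. The conditional law of $T_U/v_n$ given $\mathscr Z_n$ converges in probability to $N(0,1)$ if and only if $\sqrt R\,b\|\zeta\|^2\to_P0$.*

*In each case, when the condition holds, the test with the permutation critical value has rejection probability tending to $\alpha$ as $n,L\to\infty$.*

Condition (2.2) holds if the $\|X_i-\mu_0\|^2$ are uniformly integrable and the smallest eigenvalue of $\hat\Sigma$ is bounded away from zero with probability tending to one.

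Song's assumptions give (2.2) and $\|\zeta\|^2=O_P(n^{-1}+\bar\lambda_n(2))$, where $\bar\lambda_n$ is his coefficient. Thus (i) contains the M-type part of his theorem, with $R\to\infty$ understood. His condition M-(ii) is not needed. Part (ii) contains the U-type part, without U-(ii), after two corrections.

First, the limiting variance is $v_n^2$ rather than one. Second, his condition U-(i) needs the additional term $Rb^2\bar\lambda_n(2)^2$. To see this, take $d=1$, $b=2$ and $R\asymp n^{8/5}$. Let the sample consist of independent standard normal variables, each repeated about $n^{1/4}$ times. Then $\bar\lambda_n(k)=O(n^{-3(k-1)/4})$, so U-(i) and U-(ii) hold. However, $\sqrt R\,b\zeta^2$ diverges at the rate $n^{1/20}$.

#### 2.4.2. Heuristics and Discussions

Given the data, $T$ is a sum of $R$ independent terms with mean $\sqrt N\bar a/s$. Validity therefore requires $\bar a=o_P(\sigma/\sqrt N)$.

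Dependent pairs make up about a fraction $\varepsilon$ of all pairs. After clipping, they contribute $O(\varepsilon\tau)$ to $\bar a$. Clipping also biases the independent pairs. That bias is zero under symmetry and at most $\sigma_q^q/\tau^{q-1}$ in general. Condition (Q) makes it no larger than the first contribution.

Without clipping, dependent pairs can contribute $\varepsilon d$. The next result shows that this does happen.

**Proposition 2.1.** *Let $n$ be even, $d\to\infty$ and $d\le n$. Let $X_{2k-1}=X_{2k}$, with these $n/2$ vectors independent $N(\bar\mu,I_d)$. Compute (2.1) with $b=2$ and no clipping. If $Rd/n^2\to\infty$, then $T\to_P\infty$.*

The unclipped statistic is thus restricted to $R=O(n^2/d)$. Its drift $\sqrt R\,y/\sigma$ is then $O(ny/d)$, which explains the first row of the table. In the same example, the clipped statistic allows any $R\to\infty$ with $R=o(n^2)$.

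#### 2.4.3. Local Power Analysis

**Theorem 2.3.** *Suppose that Assumptions 2.1 and 2.2 hold.*

*(i) If $\sqrt N\,y/\sigma\to\kappa\in[0,\infty)$, then*
$$\sup_{t\in\mathbf R}\big|P\{T\le t\mid\mathscr Z_n\}-\Phi(t-\kappa)\big|\to_P0 .$$
*With either critical value, the power tends to $\Phi(\kappa-z_{1-\alpha})$.*

*(ii) If $\sqrt N\,y/\sigma\to\infty$, then $P\{T>z_{1-\alpha}\}\to1$.*

Under (S) and $\varepsilon\to0$, the test can be tuned to detect any given sequence with $y/(\sigma\varepsilon)\to\infty$. Knowing the graph would not improve this rate. Indeed, take $n/(D+1)$ independent $N(\mu_0,I_d)$ vectors and repeat each $D+1$ times. The classical Gaussian bound (Baraud, 2002) shows that no test detects all alternatives with $y=o(\sqrt d(D+1)/n)$.

#### 2.4.4. Rate Optimality

Under (Q), the rate exceeds $\sigma\varepsilon$ by a factor of order $\varepsilon^{-1/q}\sigma_q/\sigma$. We now show that this loss is unavoidable.

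Fix $q_0>2$ and $B\ge2$, and let $q_0\le q\le\log(1/\varepsilon)$. Let $\mathscr P$ be the class of joint distributions such that
$$\varepsilon_n\le\varepsilon,\qquad\Sigma\succeq I_d,\qquad\operatorname{tr}\Sigma\le Bd,\qquad\sigma_p\le B\sqrt{pd}\ \text{ for all }p\in[2,q].$$
Let $\mathscr P_0$ consist of the members that satisfy $H_0$. Define
$$\rho=\varepsilon\min\big\{d,\ \sqrt{qd}\,\varepsilon^{-1/q}\big\}.$$

**Theorem 2.4.** *(i) Let $\varepsilon\to0$ and $\omega\to\infty$. There are tests of asymptotic level $\alpha$ uniformly over $\mathscr P_0$ whose power tends to one uniformly over the members of $\mathscr P$ with $y\ge\omega\rho$. When $d\ge q\varepsilon^{-2/q}$, one can use the clipped test, and its rejection probability tends to $\alpha$ uniformly over $\mathscr P_0$.*

*(ii) There is an absolute constant $C$ with the following property. Let $\varepsilon\ge C/n$ and $0<\gamma\le1/C$. Every test, randomized or not, of level $\alpha$ over $\mathscr P_0$ has power at most $\alpha+C\sqrt\gamma$ at some i.i.d. member of $\mathscr P$ with $y\ge\gamma^3\rho/2$.*

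*Part (ii) remains true if $\varepsilon=D/n$ for an integer $D\ge\log n$ and the requirement $\varepsilon_n\le\varepsilon$ is replaced by the existence of a dependency graph of maximum degree at most $D$.*

For fixed $q$, the minimax rate is $\min\{d\varepsilon,\sqrt d\,\varepsilon^{1-1/q}\}$. Clipping improves the rate exactly when $d$ is of larger order than $\varepsilon^{-2/q}$. For $q=\log(1/\varepsilon)\le d$, the rate is $\varepsilon\sqrt{d\log(1/\varepsilon)}$, and the logarithm cannot be removed.

## 3. Conclusion

Clipping the inner products makes randomized subsampling valid in any dimension. With symmetric marginals, it attains the rate available when the dependence ordering is known. Without symmetry, it attains the minimax rate in high dimensions.

Some limitations remain. As in earlier work, choosing $R$ requires a bound on the dependence. The coefficient $\varepsilon_n$ is of total variation type, and so is more demanding than a bound on correlations. The lower bound is proved for the classes stated. We do not know whether it persists when the maximum degree is bounded, or when the moment condition is placed on all linear projections instead of on $W$.

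## 4. Appendix: Mathematical Proofs

Throughout, $C$ and $c$ denote positive constants that do not depend on $n$. We use three standard inequalities.

- **Hoeffding (1963, Theorem 4).** The expectation of a continuous convex function of a sum drawn without replacement is at most its value under sampling with replacement. Hence a sum of $k$ draws from a centered population bounded by $M$ has fourth moment at most $3k^2M^4$.
- **Burkholder (1973), with Minkowski's inequality.** For martingale differences, $\|\sum_kJ_k\|_4^2\le C\sum_k\|J_k\|_4^2$.
- **Khintchine.** For independent uniform signs and $p\ge2$, $\|\sum_j\pm x_j\|_p\le\sqrt p\,\|x\|$.

We also use the following properties of $\psi_\tau$:
$$|\psi_\tau(w)|\le\min\{|w|,3\tau/2\},\qquad|\psi_\tau(w)-w|\le|w|1\{|w|>\tau\}.$$
Its derivative takes values in $[0,1]$ and is $\tau^{-1}$-Lipschitz.

**Proof of Lemma 2.1:** Write $[x]$ for the point mass at $x$. For a tuple $I=(i_1,\dots,i_k)$ with $k\le4$, let
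$$\nu_I=\mathbf E\bigotimes_{j=1}^k([X_{i_j}]-P_{i_j}).$$
Then $\mathbf E\Delta^{\otimes k}=n^{-k}\sum_I\nu_I$ and $\|\nu_I\|\le16$.

(i) Bounding each nonzero covariance by the average of the two variances gives $\mathbf E(\Delta f)^2\le(D+1)\bar Pf^2/n$. Next, $\nu_I=0$ if some entry of $I$ is neither equal nor adjacent to another entry. This leaves $O(n(D+1)^2)$ triples and $O(n^2(D+1)^2+n(D+1)^3)$ quadruples. The bound follows.

(ii) The maximal correlation gives $\mathbf E(\Delta f)^2\le(n^{-1}+\lambda(2))\bar Pf^2$.

Suppose that the set $A$ of distinct entries of $I$ has at least two elements. Choose a split of $A$ that attains $c(A)$, and let $I_1,I_2$ be the corresponding subtuples. For $|f|\le1$, the integral of $f$ against $\bigotimes_j([X_{i_j}]-P_{i_j})$ is a function of $X_A$ bounded by $16$. Hence, after reordering coordinates,
$$\|\nu_I-\nu_{I_1}\otimes\nu_{I_2}\|\le32\,c(A).$$
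Also $\nu_{(i)}=0$, and so $\|\nu_{(i,j)}\|\le32\,c(\{i,j\})$ for $i\ne j$.

For a triple that is not constant, one of the subtuples has length one, so $\|\nu_I\|\le32\,c(A)$. For four distinct entries, the product term is zero or is bounded by a constant times a product of two pair coefficients. For a tuple of the form $(i,i,j,l)$ with $i,j,l$ distinct, it is zero or at most $Cc(\{j,l\})$. There are $O(n^2)$ quadruples with at most two distinct entries. Summing,
$$\|\mathbf E\Delta^{\otimes3}\|\le C\{\lambda(3)+n^{-1}\},$$
$$\|\mathbf E\Delta^{\otimes4}\|\le C\{\lambda(4)+\lambda(2)^2+n^{-1}(\lambda(3)+\lambda(2))+n^{-2}\}.$$
These bounds imply (ii). $\blacksquare$

The next lemma concerns only the randomness of the permutations. Write
$$\bar a_i=\frac1{n-1}\sum_{j\ne i}a_{ij},\qquad s_1^2=\frac1n\sum_i\bar a_i^2 .$$

**Lemma 4.1.** *Let $(a_{ij})_{i\ne j}$ be any nonrandom symmetric array with $s>0$. Let $2\le b\le n-2$, and define $T$ by (2.1).*

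*(i) $\mathbf ET=\sqrt N\bar a/s$ and $\operatorname{Var}T\le C(1+bs_1^2/s^2)$.*

*(ii) Suppose that $R\to\infty$, $b/n\to0$, $bs_1^2/s^2\to0$, and*
$$\frac1{n(n-1)s^2}\sum_{i\ne j}a_{ij}^21\{|a_{ij}|>R^{1/8}s\}\to0.\tag{4.1}$$
*Then $T-\mathbf ET\to_dN(0,1)$.*

**Proof:** Let $|a|_2$ and $|a|_\infty$ be the root mean square and the largest absolute entry of an array. Put
$$u_i=\frac{n-1}{n-2}(\bar a_i-\bar a),\qquad a^\circ_{ij}=a_{ij}-\bar a-u_i-u_j .$$
The map $a\mapsto a^\circ$ is the orthogonal projection onto the symmetric arrays with zero row sums. We have $|a^\circ|_\infty\le8|a|_\infty$. Both $n^{-1}\sum_iu_i^2$ and $|a-a^\circ|_2^2$ are at most $Cs_1^2$.

For one permutation $\pi$, let $Q_k(a)=\sum_{i<j\le k}a^\circ_{\pi(i)\pi(j)}$. Then
$$\sum_{i<j\le b}a_{\pi(i)\pi(j)}=\binom b2\bar a+(b-1)\sum_{i\le b}u_{\pi(i)}+Q_b(a).$$
The last two terms have mean zero. The middle term has variance at most $Cb^3s_1^2$.

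The zero row sums give
$$\mathbf Ea^\circ_{\pi(1)\pi(2)}a^\circ_{\pi(1)\pi(3)}=-\frac{|a^\circ|_2^2}{n-2},\qquad \mathbf Ea^\circ_{\pi(1)\pi(2)}a^\circ_{\pi(3)\pi(4)}=\frac{2|a^\circ|_2^2}{(n-2)(n-3)}.$$
Counting pairs of pairs yields
$$\mathbf EQ_b(a)^2=\binom b2\frac{(n-b)(n-b-1)}{(n-2)(n-3)}\,|a^\circ|_2^2.\tag{4.2}$$
This proves (i).

We next bound the fourth moment. Let $J_k=Q_{k+1}-Q_k=\sum_{i\le k}a^\circ_{\pi(i)\pi(k+1)}$. Its conditional mean given $\pi(1),\dots,\pi(k)$ is $-2Q_k/(n-k)$. Therefore $Q_k/w_k$ is a martingale, where $w_k=(n-k)(n-k-1)$, and
$$Q_b=\sum_{k=1}^{b-1}\frac{w_b}{w_{k+1}}\big(J_k-\mathbf E[J_k\mid\pi(1),\dots,\pi(k)]\big).$$
The weights lie in $(0,1]$. Given $\pi(k+1)$, the variable $J_k$ is a sum of $k$ draws without replacement from a centered population. Hence $\|J_k\|_4\le C\sqrt k\,|a|_\infty$, and Burkholder's inequality gives
$$\|Q_b(a)\|_4\le Cb|a|_\infty.\tag{4.3}$$

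Under the conditions of (ii), the middle term contributes $o(1)$ to $T$ in $L^2$. By (4.2), $\mathbf EQ_b(a)^2/(\binom b2s^2)\to1$. Put $a'_{ij}=a_{ij}1\{|a_{ij}|\le R^{1/8}s\}$. By (4.1) and (4.2), the terms $Q_b(a-a')$ also contribute $o(1)$ to $T$ in $L^2$. By (4.3), the fourth-moment Lyapunov ratio for $R$ independent copies of $Q_b(a')$ is $O(R^{-1/2})$. This proves (ii). $\blacksquare$

**Lemma 4.2.** *Let $F$ be a symmetric function with $|F|\le M$, and let $f(x)=\bar PF(x,\cdot)$. If $\varepsilon\ge\varepsilon_n$, then*
$$\frac1{n(n-1)}\sum_{i\ne j}F(X_i,X_j)=\bar Pf+2\Delta f+e_F,\qquad\mathbf E|e_F|\le3M\varepsilon .$$
*Moreover, $\mathbf E\Delta f=0$ and $\mathbf E(\Delta f)^2\le\varepsilon\bar Pf^2$.*

**Proof:** The left side differs from $\hat P^{\otimes2}F$ by at most $2M/n$. Also,
$$\hat P^{\otimes2}F=\bar Pf+2\Delta f+\Delta^{\otimes2}F,\qquad\mathbf E(\Delta^{\otimes2}F)^2=(\mathbf E\Delta^{\otimes4})(F\otimes F)\le M^2\varepsilon^2 .$$
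The claims about $\Delta f$ follow from the definitions. $\blacksquare$

**Lemma 4.3.** *For $q\ge2$ and $u\in\mathbf R^d$, we have $\|\langle u,\xi_1\rangle\|_q\le\|u\|\sqrt{\sigma_q}$.*

**Proof:** Let $f$ be bounded with $\|f(\xi_1)\|_{q/(q-1)}\le1$. By Hölder's inequality,
$$\|\mathbf Ef(\xi_1)\xi_1\|^2=\mathbf Ef(\xi_1)f(\xi_2)W\le\sigma_q .$$
Hence $|\mathbf Ef(\xi_1)\langle u,\xi_1\rangle|\le\|u\|\sqrt{\sigma_q}$. Take the supremum over $f$. $\blacksquare$

From now on, write
$$h(x,x')=\psi_\tau(\langle x-\bar\mu,x'-\bar\mu\rangle),\qquad g(x)=\bar Ph(x,\cdot),\qquad W_\delta=\langle\xi_1+\delta,\xi_2+\delta\rangle .$$
Thus $\bar Pg=\mathbf E\psi_\tau(W_\delta)$ and $\mathbf EW_\delta=y$.

**Lemma 4.4.** *Suppose that Assumptions 2.1 and 2.2 hold and that $y/\sigma\to0$. Then:*

*(i) $\mathbf E|\bar a-y|\le o(y)+C\varepsilon\tau$.*

*(ii) $\mathbf Es_1^2\le C(\varepsilon\tau^2+\sigma y)$.*

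*(iii) $s/\sigma\to_P1$, and (4.1) holds in probability.*

**Proof:** Let $g_0(x)=\mathbf E\psi_\tau(\langle x-\bar\mu,\xi_2\rangle)$. Since $\psi_\tau$ is 1-Lipschitz, $|g(x)-g_0(x)|\le|\langle x-\bar\mu,\delta\rangle|$. By Lemma 4.3, for large $n$,
$$\bar P(g-g_0)^2\le\sigma y+y^2\le2\sigma y.\tag{4.4}$$
We claim that
$$\bar P|g_0|\le\varepsilon\tau,\qquad|\bar Pg-y|\le o(y)+\varepsilon\tau.\tag{4.5}$$

Suppose first that (Q) holds. By Lemma 4.3, both $W_\delta$ and $\langle\xi_1+\delta,\xi_2\rangle$ have $L^q$ norm at most $(\sqrt{\sigma_q}+\sqrt y)^2$. This is at most $2\sigma_q$ for large $n$. Now use
$$|\psi_\tau(w)-w|\le|w|^q/\tau^{q-1},\qquad\mathbf E\langle x-\bar\mu,\xi_2\rangle=0,\qquad \mathbf EW_\delta=y.$$
Both quantities in (4.5) are then at most $\tau(2\sigma_q/\tau)^q\le\varepsilon\tau$.

Suppose next that (S) holds. Then $g_0=0$ and $\mathbf E\psi_\tau(W)=0$. Changing the signs of both $\xi_1$ and $\xi_2$ shows that $\mathbf E\psi_\tau'(W)\langle\delta,\xi_1+\xi_2\rangle=0$. Taylor's formula at $W$ gives
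$$|\bar Pg-y\,\mathbf E\psi_\tau'(W)|\le\frac{\mathbf E(\langle\delta,\xi_1+\xi_2\rangle+y)^2}{2\tau}\le\frac{2\sigma y+y^2}{2\tau}=o(y).$$
Also $0\le1-\mathbf E\psi_\tau'(W)\le\sigma^2/\tau^2\to0$. This proves (4.5).

(i) By (4.4) and (4.5),
$$\mathbf E|\Delta g|\le2\bar P|g_0|+\mathbf E|\Delta(g-g_0)|\le2\varepsilon\tau+\sqrt{2\varepsilon\sigma y}.$$
The last term is at most $\sqrt{\sigma/\tau}\,(y+\varepsilon\tau)$. Now apply Lemma 4.2 to $h$ and use (4.5).

(ii) Let $\tilde g(x)=\Delta h(x,\cdot)$. Then $|\bar a_i-g(X_i)-\tilde g(X_i)|\le3\tau/n$. Since $|g_0|\le3\tau/2$, (4.4) and (4.5) give
$$\mathbf E\hat Pg^2=\bar Pg^2\le3\varepsilon\tau^2+4\sigma y .$$
Next, $\hat P\tilde g^2=\bar P\tilde g^2+\Delta(\tilde g^2)$. The first term has mean at most $9\varepsilon\tau^2/4$, by the variance bound in the definition of $\varepsilon_n$. The second term is the integral of $h(x,x')h(x,x'')$ against $\Delta^{\otimes3}$. Its mean is therefore also at most $9\varepsilon\tau^2/4$. This proves (ii).

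(iii) By Lemma 4.3, $\|W_\delta-W\|_2=o(\sigma)$. Hence $W_\delta^2/\sigma^2$ is uniformly integrable, with mean tending to one. For any $M>0$, Lemma 4.2 applied to $h^21\{|h|>M\sigma\}$ gives
$$\mathbf E\Big[\frac1{n(n-1)}\sum_{i\ne j}a_{ij}^21\{|a_{ij}|>M\sigma\}\Big]\le\mathbf EW_\delta^21\{|W_\delta|>M\sigma\}+7\varepsilon\tau^2.\tag{4.6}$$
The last term is $o(\sigma^2)$.

For fixed $M$, eventually $\tau>M\sigma$. Lemma 4.2 then shows that the average of $a_{ij}^21\{|a_{ij}|\le M\sigma\}$ equals
$$\mathbf EW_\delta^21\{|W_\delta|\le M\sigma\}+O_P(\sqrt\varepsilon\,\sigma^2).$$
Letting $n\to\infty$ and then $M\to\infty$ gives $s/\sigma\to_P1$. Taking $M=R^{1/8}/2$ in (4.6) gives (4.1) in probability. $\blacksquare$

**Proof of Theorems 2.1 and 2.3(i):** Theorem 2.1 is the case $y=0$. Suppose that $\sqrt Ny/\sigma\to\kappa<\infty$. Since $b\le2\sqrt{N/R}$, we have $by/\sigma\to0$. Assumption 2.2 gives $b/n\le b\varepsilon\to0$. By Lemma 4.4,
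$$\frac{\sqrt N\bar a}s\to_P\kappa,\qquad\frac{bs_1^2}{s^2}=O_P\Big(\frac{b\varepsilon\tau^2}{\sigma^2}+\frac{by}\sigma\Big)=o_P(1),$$
and (4.1) holds in probability.

Every subsequence has a further subsequence along which these limits hold almost surely. Along it, apply Lemma 4.1(ii) conditionally on the data. It follows that the conditional distribution function of $T-\sqrt N\bar a/s$ converges to $\Phi$, uniformly and in probability. This gives the stated limit for $T$.

The $L$ draws that define $c_\alpha$ are conditionally independent with that same distribution function. Hence $c_\alpha\to_Pz_{1-\alpha}$. The limits of the rejection probabilities follow. $\blacksquare$

**Proof of Theorem 2.3(ii):** Let $\kappa_n=\sqrt Ny/\sigma$. By passing to subsequences, it suffices to consider two cases.

*Case 1: $y/\sigma\to0$.* We have $\varepsilon\tau=o(\sigma/\sqrt N)=o(y)$. By Lemmas 4.1(i) and 4.4, the conditional mean of $T$ is $\kappa_n(1+o_P(1))$. Its conditional variance is $O_P(1+by/\sigma)=O_P(\kappa_n)$. Chebyshev's inequality gives $T\to_P\infty$.

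*Case 2: $y\ge c\sigma$.* Put $u=\psi_\tau(y)$. Then $u\ge\min\{y,\tau\}\ge c\sigma$. The variable $W_\delta$ has mean $y$ and variance $\sigma^2+2\langle\delta,\Sigma\delta\rangle\le C\sigma y$.

If $y\le4\tau$, Taylor's formula at $y$ gives $|\bar Pg-u|\le C\sigma y/\tau=o(u)$. If $y>4\tau$, then $\psi_\tau(W_\delta)=u$ unless $|W_\delta-y|>y/2$. In that case Chebyshev's inequality gives $|\bar Pg-u|\le C\tau\sigma/y=o(u)$. Moreover,
$$\bar Pg^2\le\bar P^{\otimes2}h^2\le\min\{y^2+C\sigma y,\ 9\tau^2/4\}=O(u^2).$$
We also have $\varepsilon\tau=o(u)$ and $\varepsilon\tau^2=o(u^2)$. Lemma 4.2, applied to $h$ and $h^2$, gives $\bar a/u\to_P1$ and $s=O_P(u)$.

Thus the conditional mean $\bar a/s$ of $T/\sqrt N$ is bounded away from zero in probability. The conditional variance of $T/\sqrt N$ is at most $1/R$, because it averages $R$ independent variables with second moments at most one. Hence $T\to_P\infty$. $\blacksquare$

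**Proof of Corollary 2.1:** Here $y/\sigma\to0$. Put $\eta=\sqrt\varepsilon$ and $w_{ij}=|\langle X_i-\bar\mu,X_j-\bar\mu\rangle|$. By Lemma 4.2, the expected fraction of the $w_{ij}$ that exceed $\sigma/\eta$ is $O(\eta^2)$. With probability tending to one, all of them are replaced by zero. On that event, $\hat\sigma$ is at most the average of $\min\{w_{ij},\sigma/\eta\}$, whose mean is $O(\sigma)$ by Lemma 4.2.

For a lower bound, uniform integrability gives a constant $M$ with $\mathbf E\min\{W_\delta^2,M^2\sigma^2\}\ge\sigma^2/2$ for large $n$. Hence $\mathbf E\min\{|W_\delta|,M\sigma\}\ge\sigma/(2M)$. Now $\hat\sigma$ is at least the average of $\min\{w_{ij},M\sigma\}$ minus $2\eta M\sigma$. By Lemma 4.2, $\hat\sigma\ge\sigma/(2M)-o_P(\sigma)$.

So, with probability arbitrarily close to one, the threshold is one of a bounded number of nonrandom powers of two, each of order $t_n\sigma$. Each of these satisfies Assumption 2.2. The conditional limits proved above hold for all of them simultaneously, and hence for the selected one. $\blacksquare$

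**Proof of Theorem 2.2:** By the subsequence argument, we may treat the data as nonrandom and assume (2.2) with $M=R^{1/20}$. We have $\sum_iZ_i=0$, $n^{-1}\sum_iZ_iZ_i'=I_d$ and $Y_i=Z_i+\zeta$. The subtracted terms in $T_M$ and $T_U$ tend to zero, and $b/n\to0$.

(i) The vector $G=(Rb)^{-1/2}\sum_r\sum_{i\le b}Z_{\pi_r(i)}$ has mean zero and covariance matrix $\frac{n-b}{n-1}I_d$. Split each $Z_i$ according to whether $\|Z_i\|\le M$, and center both parts. By (2.2), the large part contributes $o(1)$ in $L^2$. By Hoeffding's inequality, the bounded part has Lyapunov ratio $O(M^4/R)=o(1)$. Thus $G\to_dN(0,I_d)$. Since
$$dT_M=\|G+\sqrt{Rb}\,\zeta\|^2+o(1),$$
the limit is $\chi_d^2$ if and only if $Rb\|\zeta\|^2\to0$.

(ii) Apply Lemma 4.1 to $a_{ij}=\langle Y_i,Y_j\rangle$. Then $T_U=v_n(s/\sqrt d)\,T+o(1)$, and
$$\bar a=\|\zeta\|^2-\frac d{n-1},\qquad\bar a_i=\frac{n\langle Y_i,\zeta\rangle-\|Y_i\|^2}{n-1}.$$
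Since $M^2=o(n)$, condition (2.2) gives $n^{-2}\sum_i\|Z_i\|^4\to0$. Therefore
$$s_1^2\le C(\|\zeta\|^2+\|\zeta\|^4)+o(n^{-1}),\qquad s^2\le C(1+\|\zeta\|^4).$$
If $\zeta\to0$, the identity
$$n(n-1)s^2=\operatorname{tr}\Big[\Big(\sum_iY_iY_i'\Big)^2\Big]-\sum_i\|Y_i\|^4$$
shows that $s^2\to d$. In that case (4.1) also holds. Indeed, for large $n$, $|a_{ij}|>R^{1/8}s$ forces $\max\{\|Z_i\|,\|Z_j\|\}>M$, and we can use $a_{ij}^2\le\|Y_i\|^2\|Y_j\|^2$ together with (2.2).

Let $m=\sqrt R(b-1)\|\zeta\|^2/d$, so that $\mathbf ET_U=m+o(1)$. If $m$ is bounded, then $b\|\zeta\|^2\to0$, and Lemma 4.1(ii) gives $(T_U-m)/v_n\to_dN(0,1)$. If $m\to\infty$, Lemma 4.1(i) gives
$$\operatorname{Var}T_U\le C(1+b\|\zeta\|^2+b\|\zeta\|^4)=o(m^2),$$
so $T_U\to_P\infty$. Since $1/d\le v_n^2\le2/d$, the limit of $T_U/v_n$ is standard normal if and only if $m\to0$.

The statistics that generate the critical values correspond to $\zeta=0$. They have the central limiting distributions, which proves the last assertion. $\blacksquare$

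**Proof of Proposition 2.1:** Take $\bar\mu=0$. Then $n\|\bar X\|^2$ has the law of $2\chi_d^2$, so
$$\bar a=\frac{n\|\bar X\|^2-n^{-1}\sum_i\|X_i\|^2}{n-1}=\frac dn(1+o_P(1)).$$
Also $\mathbf Es^2\le d+(d^2+2d)/(n-1)=O(d)$. The conditional mean $\sqrt R\,\bar a/s$ of $T$ therefore diverges in probability. Its conditional variance is at most one. $\blacksquare$

**Proof of Theorem 2.4:** We use the fact that $p\mapsto\sqrt p\,\varepsilon^{-1/p}$ is decreasing on $[2,\log(1/\varepsilon)]$.

(i) If $d<q\varepsilon^{-2/q}$, then $\rho=\varepsilon d$. The definition of $\varepsilon_n$, applied to each centered coordinate, gives
$$\mathbf E\|\bar X-\mu_0\|^2\le\varepsilon\operatorname{tr}\Sigma\le B\rho.$$
The test that rejects when $\|\bar X-\bar\mu\|^2>\sqrt\omega\rho$ then has both error probabilities tending to zero uniformly.

If $d\ge q\varepsilon^{-2/q}$, then $\rho^2/d=q\varepsilon^{2-2/q}\to0$. Choose $\omega_1\to\infty$ with $\omega_1\le\omega$ and $\omega_1\rho^2/d\to0$. Set
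$$b=2,\qquad\tau=2B\sqrt{qd}\,\varepsilon^{-1/q}=\frac{2B\rho}\varepsilon,\qquad R=\Big\lceil\frac d{\omega_1\rho^2}\Big\rceil .$$
Along any sequence in $\mathscr P$, we have $\sqrt d\le\sigma\le B\sqrt{2d}$ and $\sigma_{q_0}\le B\sqrt{q_0}\,\sigma$. So Assumption 2.1 holds. Condition (Q) holds by construction, $R\to\infty$, and
$$\frac\tau\sigma\ge\sqrt{2\log(1/\varepsilon)},\qquad\frac{\varepsilon\tau^2}{\sigma^2}\le4B^2\varepsilon^{1-2/q_0}\log(1/\varepsilon),\qquad\frac{\sqrt R\,\varepsilon\tau}\sigma=O(\omega_1^{-1/2}).$$
Hence Assumption 2.2 holds. If $y\ge\omega\rho$, then $\sqrt Ry/\sigma\ge c\sqrt\omega$. Theorems 2.1 and 2.3(ii) apply along every such sequence, which gives the uniform statements.

(ii) We construct one distribution that is, up to events of small probability, both a mixture of dependent null distributions and a mixture of i.i.d. alternatives. All constants below are absolute, and $\gamma$ is small. Put
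$$t=\gamma\min\{d,\sqrt{qd}\,\varepsilon^{-1/q}\},\qquad K=\lceil1/(\gamma\varepsilon)\rceil .$$
Draw the following independently:

- $\theta_1,\dots,\theta_K$, uniform on $\{\pm\sqrt{t/d}\}^d$;
- $\ell_1,\dots,\ell_n$, uniform on $\{1,\dots,K\}$;
- $e_1,\dots,e_n$, uniform on $\{\pm1\}^d$.

Set $X_i=\bar\mu+\theta_{\ell_i}+e_i$.

*Conditioning on $\ell$.* The observations are identically distributed, with mean $\bar\mu$ and $\Sigma=(1+t/d)I_d$. The variable $W$ is a sum of $d$ independent symmetric variables bounded by $(1+\sqrt\gamma)^2$. Khintchine's inequality gives $\sigma_p\le2\sqrt{pd}$.

Groups of observations with different labels are independent. Hence $c(A)=0$ unless all labels in $A$ agree. Averaging over $\ell$ gives $\mathbf E\lambda(k)\le K^{1-k}$, and so
$$\mathbf E[\lambda(2)+\lambda(3)+\lambda(4)^{1/2}]\le3\gamma\varepsilon .$$
By Lemma 2.1(ii), Markov's inequality and $\varepsilon\ge C/n$, the conditional law belongs to $\mathscr P_0$ except with probability $C\gamma$.

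For the version with maximum degree $D\ge\log n$, the probability that some label occurs more than $D$ times is at most
$$n\binom{n-1}DK^{-D}\le n(e\gamma)^D\le(e^2\gamma)^D\le e^2\gamma .$$
So the same conclusion holds.

*Conditioning on $\theta$.* The observations are i.i.d., so $\varepsilon_n\le\varepsilon$ by Lemma 2.1. Their mean is $\bar\mu+\bar\theta$, where $\bar\theta=K^{-1}\sum_k\theta_k$. Also $\Sigma\succeq I_d$ and $\operatorname{tr}\Sigma\le d+t$.

To bound $\sigma_p$, expand $W=\langle\theta_{\ell_1}-\bar\theta+e_1,\ \theta_{\ell_2}-\bar\theta+e_2\rangle$. Khintchine's inequality bounds the three terms that contain $e_1$ or $e_2$. Conditional Jensen's inequality removes the centering from the remaining term at the cost of a factor four. Thus
$$\sigma_p\le\sqrt{pd}+4\sqrt{pt}+4tK^{-1/p}+4\Big(K^{-2}\sum_{k\ne l}|\langle\theta_k,\theta_l\rangle|^p\Big)^{1/p}.\tag{4.7}$$
For $p\in[2,q]$, the monotonicity noted above gives $tK^{-1/p}\le\gamma\sqrt{pd}$.

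For $k\ne l$, write $\langle\theta_k,\theta_l\rangle=(t/d)S_{kl}$, where $S_{kl}$ is a sum of $d$ independent signs. Since $\mathbf E\exp(S_{kl}^2/(4d))\le\sqrt2$, with probability at least $1-\gamma$,
$$K^{-2}\sum_{k\ne l}\exp\big(S_{kl}^2/(4d)\big)\le\sqrt2/\gamma .$$
Now $|x|^p\le(pd)^{p/2}\exp(x^2/(4d))$ for all $x$. On the event above, the last term of (4.7) is therefore at most $8\sqrt{\gamma pd}$, for all $p\ge2$ simultaneously. Hence $\sigma_p\le(1+C\sqrt\gamma)\sqrt{pd}\le2\sqrt{pd}$ for $p\in[2,q]$, and the conditional law belongs to $\mathscr P$.

It remains to bound $y$ from below. We have
$$y=\|\bar\theta\|^2=\frac t{dK^2}\sum_{j=1}^dS_j^2,$$
where each $S_j$ is a sum of $K$ independent signs. If $y<\gamma t/K$, then at least half of the $S_j^2$ are at most $2\gamma K$. Each atom of $S_1$ has mass at most $K^{-1/2}$. By Markov's inequality,
$$P\{y<\gamma t/K\}\le2P\{S_1^2\le2\gamma K\}\le C(\sqrt\gamma+K^{-1/2})\le C\sqrt\gamma .$$
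Also $\gamma t/K\ge\gamma^3\rho/2$.

*Comparing the two.* Take a test of level $\alpha$ over $\mathscr P_0$. Conditioning on $\ell$ shows that its rejection probability under the construction is at most $\alpha+C\gamma$. Conditioning on $\theta$ shows that the same probability is at least $\beta-C\sqrt\gamma$, where $\beta$ is the infimum of its power over the i.i.d. members of $\mathscr P$ with $y\ge\gamma^3\rho/2$. Hence $\beta\le\alpha+C\sqrt\gamma$. Enlarging $C$ gives the assertion. $\blacksquare$
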